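# A Universal Self-Concordant Metric for Convex Domains in Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let Ω be a geodesically convex domain of an $n$-dimensional Riemannian symmetric space, with chords of length at most $D$. We prove that Ω carries a self-concordant metric whose unit balls behave as Dikin ellipsoids: they fit in Ω and, once dilated, contain every chord with the same center. The dilation factor is polynomial in $n$ and $\sqrt\kappa D$, where $\kappa$ bounds the curvature and the inverse square of the injectivity radius. It does not depend on the shape or thickness of Ω. The metric is not claimed to be a Hessian. The proof rests on a polynomial bound for the curvature tensor in the norm defined by any small convex set, however thin. For Hadamard symmetric spaces we deduce John's ellipsoid theorem with a polynomial factor, and a randomized interior-point method using polynomially many evaluations of the metric. An example shows that the main theorem fails without symmetry.

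**Key-words:** self-concordance, Dikin ellipsoid, symmetric space, geodesic convexity, John's theorem, interior-point method

## 1 Introduction

This paper concerns the local norms in which a geodesically convex problem should be measured. Given a convex domain Ω in a Riemannian manifold, we look for an ellipsoid at each point which fits in Ω, is nearly as large as possible, and varies slowly under parallel transport.

In $\mathbb R^n$ such ellipsoids always exist. Nesterov and Nemirovskii [21] proved that every bounded convex domain has a self-concordant barrier with parameter $O(n)$. The unit balls of its Hessian, called Dikin ellipsoids, have the three properties. This is why interior-point methods apply in principle to all convex programs.

Alvarez, Bolte and Munier [1, §5.2] recovered a local convergence theorem for self-concordant functions by measuring a vector field in the Dikin norm, and asked for a theory of self-concordance on manifolds [1, Remark 5.3]. Such a theory was developed by Jiang, Moore and Ji [10] and by Hirai, Nieuwboer and Walter [9]. The latter obtained the Euclidean path-following guarantees whenever a barrier is available. They constructed barriers for particular domains, such as balls of positive definite matrices, and asked whether every convex domain has one. Criscitiello, Nieuwboer and Walter [6] showed that in negative curvature the barrier parameter must grow with the diameter. Outside the interior-point framework, a polynomial ellipsoid-type algorithm for locally symmetric manifolds was recently given in [24].

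A general existence theorem cannot be obtained by treating small domains as almost flat. Curvature displaces the geodesics of a set of diameter $r$ by about $r^3$, which may be much larger than the thickness of the set. Moreover, Dikin ellipsoids become arbitrarily thin near the boundary, even of a ball. Convex sets in variable curvature can indeed be very different from Euclidean ones, as Lytchak and Petrunin [17] have shown.

Our central result (Theorem 3.1) is that Dikin ellipsoids exist, with a polynomial parameter, for every convex domain with bounded chords in every symmetric space. This includes positive definite matrices, Grassmannians, hyperbolic spaces and their products with $\mathbb R^k$. To our knowledge, no such statement was available outside constant curvature. It depends on two ideas.

First, we ask for a self-concordant *metric* and do not require it to be a Hessian. In Euclidean space this point of view is due to Laddha, Lee and Vempala [14]. The theorem therefore does not answer the question of [9] as it was posed. It does retain two main uses of a barrier: metrics add under intersection, and they drive a polynomial interior-point method. That method is randomized, as in the work of Kannan and Narayanan [12] and Narayanan [20].

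Second, convexity itself controls curvature. We show that the curvature tensor is polynomially bounded in the norm defined by any small convex set (Proposition 4.1). Curvature is a Taylor coefficient of the midpoint map, which is bounded in that norm because the set is convex. If $\ell$ is the unknown norm of the curvature, the midpoint map is close to a polynomial of degree about $n\log\ell$. Markov's inequality then bounds $\ell$ by a power of $n\log\ell$, hence by a power of $n$. The thickness of the set never enters.

We fix notation in §2, state the central result in §3 and prove it in §4. In §5 we derive John's theorem and the interior-point method for Hadamard symmetric spaces, and give the non-symmetric counterexample.

## 2 Notation and basic notions on symmetric spaces

Except in §5.3, $(M,g)$ is a connected Riemannian symmetric space of dimension $n\ge2$; see [8]. We write $|\cdot|$, $d$, $\nabla$ and $R$ for its norm, distance, connection and curvature tensor. We fix $\kappa>0$ such that the sectional curvatures lie in $[-\kappa,\kappa]$ and the injectivity radius is at least $\kappa^{-1/2}$. The second condition is void when $M$ is a *Hadamard* space, that is, simply connected and nonpositively curved. The inverse of $\exp_p$ within the injectivity radius is $\log_p$, and $B(p,r)$ is an open ball. The letters $C,c$ denote positive absolute constants which may change from line to line.

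**Convex sets.** A set is convex if it contains every minimizing geodesic between two of its points. Balls of radius less than $\kappa^{-1/2}/2$ are convex. A *convex domain* is a nonempty open convex set Ω, and its *chords* are the geodesic segments it contains. In a Hadamard space, the supremum of their lengths is the diameter of Ω.

At each $q\in\partial\Omega$ there is a supporting half-space [5, §1]: some nonzero linear form $\xi$ on $T_qM$ satisfies

$$\xi(\log_q z)\le0\quad\text{for all } z\in\Omega \text{ with } d(q,z)<\kappa^{-1/2}. \tag{1}$$

**Symmetries and transvections.** The geodesic symmetry $s_p:\exp_pv\mapsto\exp_p(-v)$ is an isometry, and $R$ is parallel. We identify $T_pM$ with the space of infinitesimal transvections in the Lie algebra of the isometry group. Then $\exp_pw=e^w\cdot p$, and the differential of $e^w$ at $p$ is the parallel transport $P_w$ along $t\mapsto\exp_p(tw)$, $t\in[0,1]$. We have

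$$R(u,v)w=-[[u,v],w],\qquad |R(u,v)w|\le2\kappa|u||v||w|, \tag{2}$$

$$d\exp_p(w)=P_w\sum_{j\ge0}\frac{(\operatorname{ad}w)^{2j}}{(2j+1)!}. \tag{3}$$

**Norms and polynomials.** By John's theorem [11], for every norm $N$ on $\mathbb R^n$ there is a Euclidean norm $N_2$ with $N\le N_2\le\sqrt nN$. A polynomial $f$ of degree at most $k$ satisfies the inequalities of Markov and Bernstein [4]:

$$|f'(0)|\le2k^2\max_{[0,1]}|f|,\qquad |f'(0)|\le k\max_{[-1,1]}|f|. \tag{4}$$

By duality, these also hold for polynomials with values in a normed space.

## 3 Dikin metrics and their existence

**Definition 3.1** *A smooth Riemannian metric $h$ on a convex domain Ω, with norm $\|\cdot\|_p$, is a $\nu$-Dikin metric if, for all $p\in\Omega$ and $u,v,w\in T_pM$:*

*(a) $|(\nabla_uh)(v,v)|\le2\|u\|_p\|v\|_p^2$;*

*(b) $\|R(u,v)w\|_p\le\|u\|_p\|v\|_p\|w\|_p$;*

*(c) if $\|v\|_p<1$, then $\exp_pv\in\Omega$;*

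*(d) if $\exp_p(tv)\in\Omega$ for all $t\in[-1,1]$, then $\|v\|_p^2\le\nu$.*

Here $\nabla$, $R$ and $\exp$ are those of $g$. Condition (a) is self-concordance, and (c)–(d) are the Riemannian form of the symmetry condition of [14]. The Hessian of a barrier with parameter $\theta$ in the sense of [9] satisfies (a), (c) and (d) with $\nu=O(\theta^2)$; for the last two, apply [21] along each geodesic. Condition (b) is an additional requirement, which makes $M$ nearly flat at the scale of small ellipsoids.

**Lemma 3.1** *(i) If $h_i$ is a $\nu_i$-Dikin metric on $\Omega_i$ for $i=1,2$, then $h_1+h_2$ is a $(\nu_1+\nu_2)$-Dikin metric on $\Omega_1\cap\Omega_2$, provided this set is nonempty.*

*(ii) Let $h$ be a Dikin metric, $\|w\|_p<1$ and $q=\exp_pw$. Then*

$$(1-\|w\|_p)\|v\|_p\le\|P_wv\|_q\le(1-\|w\|_p)^{-1}\|v\|_p. \tag{5}$$

*If $\|w\|_p\le1/2$, then $d\exp_p(w)$ distorts norms from $h_p$ to $h_q$ by a factor at most $e^{3\|w\|_p}$.*

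**Proof.** Part (i) follows by adding the inequalities, after squaring (b), and using $h_i\le h_1+h_2$.

For (ii), let $v(t)$ be parallel along $\gamma(t)=\exp_p(tw)$. By (a), $|\frac d{dt}\log\|v\||\le\|\dot\gamma\|$. The choice $v=\dot\gamma$ gives $\|\dot\gamma(t)\|\le\|w\|_p/(1-t\|w\|_p)$, and (5) follows by integration. By (b), the operator $(\operatorname{ad}w)^2$ has norm at most $\|w\|_p^2$. The last assertion then follows from (3) and (5). □

Inequality (5) is the counterpart of the Euclidean estimate used in [1, (27)]. We can now state the main theorem.

**Theorem 3.1** *Let Ω be a convex domain of the symmetric space $M$ whose chords have length at most $D$. Then Ω carries a $\nu$-Dikin metric with*

$$\nu\le C\,n^{25}\,(1+\kappa D^2).$$

**Remark 3.1** We have not tried to optimize the exponent. Some dependence on $n$ is necessary, since the center of a Euclidean cube forces $\nu\ge n$. The dependence on $D$ is sharp. In constant curvature $-\kappa$, condition (b) with $u\perp v=w$ gives $\|v\|_p^2\ge\kappa|v|^2$, so a ball of diameter $D$ requires $\nu\ge\kappa D^2/4$.

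**Remark 3.2** Like the universal barrier theorem of [21], Theorem 3.1 is an existence result. We do not claim that $h$ can be evaluated efficiently.

## 4 Proof of Theorem 3.1

The proof has three stages: a curvature estimate, the construction of a suitable norm at each point, and the regularization of these norms. Rescaling $g$ does not change $\nabla$, $R$ or $\exp$, so we assume $\kappa=1$.

### 4.1 Convexity controls curvature

#### 4.1.1 Preliminary results

Fix $p\in M$. For $u,v,w\in T_pM$ of length less than $1/10$, let $T(u,v)=\log_p(e^u\cdot\exp_pv)$. If $q=\exp_pu$, then

$$\exp_q(P_uv)=\exp_pT(u,v),\qquad \log_q(\exp_pv)=P_uT(-u,v). \tag{6}$$

The midpoint of $\exp_pu$ and $\exp_pv$ is therefore $\exp_pZ(u,v)$, where

$$Z(u,v)=T\big(u,\tfrac12T(-u,v)\big).$$

We also need the iterated midpoint $W(u,v,w)=Z(Z(u,v),w)$.

**Lemma 4.1** *There is an absolute constant $A\ge10$ with the following property. For arguments of length less than*

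$$\delta:=\frac1{2A\sqrt n},$$

*we have $T=\sum_{j\ge0}T_j$ and $W=\sum_{j\ge0}W_j$. Each of $T_j$ and $W_j$ is a linear combination of vectors*

$$(\operatorname{ad}x_1\operatorname{ad}x_2)\cdots(\operatorname{ad}x_{2j-1}\operatorname{ad}x_{2j})\,x_{2j+1},$$

*with the $x_i$ taken among the arguments. The coefficients are universal, and their absolute values sum to at most $A^{2j+1}$. Moreover $T_0=u+v$, and the trilinear part of $W_1$ is $-Y/48$, where*

$$Y(u,v,w)=[u,[v,w]]+[v,[u,w]].$$

**Proof.** Write $e^ue^v=e^Tk$, where $k$ fixes $p$. Conjugation by $s_p$ fixes $k$ and inverts transvections through $p$. Hence $e^{2T}=e^ue^{2v}e^u$, and near the origin $T$ is given by the Campbell–Hausdorff series $\frac12\log(e^ue^{2v}e^u)$. This is an odd Lie series. By composition, the same is true of $Z$ and $W$.

These series are composed of finitely many exponentials, products and logarithms. Once the letters are multiplied by a small absolute constant, they converge in the Banach algebra of noncommutative series with summable coefficients. So the coefficients of the words of length $k$ have absolute sum at most $A^k$, for an absolute constant $A\ge10$.

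By the Dynkin–Specht–Wever theorem [22], replacing each word of a homogeneous Lie polynomial of degree $k$ by its right-nested bracket multiplies the polynomial by $k$. This gives the stated form of $T_j$ and $W_j$.

Now fix arguments of length less than $\delta$ and multiply them by $t$. By (2), the resulting power series in $t$ have radius of convergence larger than 1. The geometric maps are analytic in $t\in[-1,1]$ and agree with these series near $0$. They therefore agree at $t=1$.

Finally, up to terms of degree five, the Campbell–Hausdorff formula gives

$$T(u,v)=u+v-\tfrac16[u,[u,v]]+\tfrac13[v,[v,u]].$$

By substitution, to the same order,

$$Z(u,v)=\tfrac12(u+v)-\tfrac1{12}\big([u,[u,v]]+[v,[v,u]]\big).$$

The only trilinear contribution to $W$ comes from $-\frac1{12}[\frac{u+v}2,[\frac{u+v}2,w]]$, and it equals $-Y/48$. □

By the Jacobi identity, $Y$ determines the curvature:

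$$3[u,[v,w]]=Y(u,v,w)-Y(u,w,v). \tag{7}$$

The next lemma is in the spirit of Bochi's inequalities for the joint spectral radius [3]. Its bound does not depend on the ratio between the two norms.

**Lemma 4.2** *Let $N$ be any norm on an $n$-dimensional Euclidean space. Let $\mathcal L$ be a family of operators of norm at most $\ell$ for $N$, and at most $\varepsilon>0$ for $|\cdot|$. Put $Q=\max(1,\sqrt n\,\ell/\varepsilon)$. Then every product of $j$ elements of $\mathcal L$ has norm at most $nQ^{n-1}(n\varepsilon)^j$ for $N$.*

**Proof.** Take a Euclidean norm $N_2$ with $N\le N_2\le\sqrt nN$. Choose a basis $(e_i)$ which is orthonormal for $N_2$ and orthogonal for $|\cdot|$, ordered so that $|e_1|\le\dots\le|e_n|$. In this basis the entries of any $L\in\mathcal L$ satisfy

$$|L_{ik}|\le\sqrt n\,\ell,\qquad |L_{ik}|\,|e_i|\le\varepsilon|e_k|.$$

Define weights by $\beta_n=1$ and $\beta_{i+1}/\beta_i=\min(|e_{i+1}|/|e_i|,Q)$.

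If $i\ge k$, then $\beta_i/\beta_k\le|e_i|/|e_k|$. If $i<k$, then either $\beta_i/\beta_k=|e_i|/|e_k|$ or $\beta_i/\beta_k\le1/Q$. In every case $\beta_i|L_{ik}|/\beta_k\le\varepsilon$.

Hence $L$ has norm at most $n\varepsilon$ for $N'(\sum x_ie_i)=\max_i\beta_i|x_i|$. The conclusion follows from $N'\le\sqrt nN$ and $N\le\sqrt nQ^{n-1}N'$. □

#### 4.1.2 The curvature estimate

Let $U\subset B(p,\delta)$ be a convex domain containing $p$, and put $S=\log_pU$. The set $S$ is star-shaped, but it need not be convex. The *norm associated with $U$* is the norm $N$ on $T_pM$ whose unit ball is the closed convex hull of $S\cup(-S)$. It satisfies $|v|\le\delta N(v)$.

**Proposition 4.1** *Let $\ell$ be the least constant such that*

$$N(R(u,v)w)\le\ell\,N(u)N(v)N(w)\quad\text{for all } u,v,w\in T_pM.$$

*Then $\ell\le Cn^8$. If $S=-S$, then $\ell\le Cn^4$.*

**Proof.** For $x,y\in S$, the operator $\operatorname{ad}x\operatorname{ad}y$ on $T_pM$ has norm at most $\ell$ for $N$. By (2), it has norm at most $\varepsilon=2\delta^2$ for $|\cdot|$. Note that $A^2n\varepsilon=1/2$. Lemmas 4.1 and 4.2 therefore give, for arguments in $S$,

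$$N(W_j)\le AnQ^{n-1}2^{-j},\qquad Q\le1+2A^2n^{3/2}\ell.$$

Put $J=\lceil\log_2(AnQ^{n-1})\rceil$ and $k=2J+1$. Then

$$\sum_{j>J}N(W_j)\le1,\qquad k\le Cn\log\big(n(2+\ell)\big).$$

Fix $u,v,w\in S$. Since $U$ is convex, $W(t_1u,t_2v,t_3w)$ belongs to $S$ for all $t\in[0,1]^3$. The polynomial

$$f(t_1,t_2,t_3)=\sum_{j\le J}W_j(t_1u,t_2v,t_3w)$$

thus has degree at most $k$ and satisfies $N(f)\le2$ on $[0,1]^3$. Its coefficient of $t_1t_2t_3$ is $-Y(u,v,w)/48$. Markov's inequality in each variable gives

$$N(Y(u,v,w))\le96\,(2k^2)^3.$$

If $S=-S$, the bound on $f$ holds on $[-1,1]^3$, and Bernstein's inequality gives $96k^3$ instead.

By multilinearity, $\ell$ is the supremum of $N([u,[v,w]])$ over $u,v,w\in S$. Using (7), we obtain

$$\ell\le Cn^a\log^a\big(n(2+\ell)\big),$$

with $a=6$ in general and $a=3$ when $S=-S$. Since $\log^ay\le Cy^{1/8}$ for $y\ge2$, this implies $\ell\le Cn^{(8a+1)/7}$. Both assertions follow. □

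### 4.2 The local norms

#### 4.2.1 An inner ball

Keep the notation of §4.1.2. By Proposition 4.1 we can choose

$$\Lambda\ge15A^{3/2}\max(1,\ell)^{1/2}$$

of the form $\Lambda=Cn^4$ in general, and $\Lambda=Cn^2$ when $S=-S$. If $N(u),N(v)\le r\le1/\Lambda$, Lemma 4.1 gives

$$N\big(T(u,v)-u-v\big)\le\sum_{j\ge1}A^{2j+1}\ell^jr^{2j+1}\le\frac{\Lambda^2r^3}{100}. \tag{8}$$

**Lemma 4.3** *Assume that $-S\subset\sigma\,\overline{\operatorname{conv}}\,S$ for some $\sigma\ge1$. Then $N(w)\le1/(2\sigma^2\Lambda)$ implies $w\in S$.*

**Proof.** Put $r=1/(\sigma\Lambda)$. If the assertion fails, there is $w$ with $N(w)\le r/(2\sigma)$ and $\exp_pw\in\partial U$. By (1) and (6), some linear form $\xi$ on $T_pM$, of dual norm 1 for $N$, satisfies $\xi(T(-w,v))\le0$ for all $v\in S$.

We have $\sup_S|\xi|=1$. By the assumption on $S$, it follows that $\sup_S\xi\ge1/\sigma$. Choose $u\in S$ with $\xi(u)\ge9/(10\sigma)$. Then $ru\in S$, while (8) gives

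$$\xi(T(-w,ru))\ge\frac{9r}{10\sigma}-\frac r{2\sigma}-\frac r{100\sigma^2}>0.$$

This is a contradiction. □

#### 4.2.2 Macbeath regions

We return to the domain Ω. For $p\in\Omega$, set

$$U_p=\Omega\cap s_p(\Omega)\cap B(p,\delta),\qquad S_p=\log_pU_p=\{v:\ |v|<\delta,\ \exp_p(\pm v)\in\Omega\}.$$

These sets are Riemannian versions of Macbeath's regions [18]. Since $s_p$ is an isometry, $U_p$ is convex. Also $S_p=-S_p$, so we may take $\Lambda=Cn^2$, independently of $p$.

Let $N_p$ be $\Lambda$ times the norm associated with $U_p$. Lemma 4.3 with $\sigma=1$ and the choice of $\Lambda$ give

$$\{N_p\le1/2\}\subset S_p\subset\{N_p\le\Lambda\}, \tag{9}$$

$$N_p(R(u,v)w)\le\tfrac1{100}N_p(u)N_p(v)N_p(w). \tag{10}$$

**Lemma 4.4** *If $N_p(w)\le r_0:=1/(25\Lambda)$ and $q=\exp_pw$, then $N_p(v)\le5\Lambda N_q(P_wv)$ for all $v\in T_pM$.*

**Proof.** First assume only that $N_p(w)\le1/5$. If $N_p(v)\le1/5$, then (8) gives $N_p(T(w,\pm v))\le1/2$. By (6) and (9), $P_wv\in S_q$. Hence

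$$N_q(P_wv)\le5\Lambda N_p(v)\quad\text{for all } v.$$

When $N_p(w)\le r_0$, this gives $N_q(\log_qp)\le1/5$. We may then exchange the roles of $p$ and $q$. □

### 4.3 Regularization

So far, the norms at neighboring points are only comparable within a polynomial factor. We make them successively Lipschitz, Euclidean and smooth.

#### 4.3.1 A Lipschitz family of norms

For $p,q\in\Omega$, let

$$\chi_p(q)=\max\{0,\,1-N_p(\log_pq)/r_0\}$$

if $d(p,q)<\delta$, and $\chi_p(q)=0$ otherwise. For $v\in T_qM$, define

$$F_q(v)=\sup_{p:\ \chi_p(q)>0}\ \chi_p(q)\,N_p\big(P_{\log_pq}^{-1}v\big).$$

Taking $p=q$ for the lower bound, and using Lemma 4.4 for the upper bound, we see that $F_q$ is a norm with

$$N_q\le F_q\le5\Lambda N_q. \tag{11}$$

**Lemma 4.5** *The function $F$ is locally Lipschitz on $T\Omega$. If $v(t)$ is parallel along a smooth curve $q(t)$ in Ω, then almost everywhere*

$$\Big|\frac d{dt}F(v)\Big|\le L\,F(\dot q)\,F(v),\qquad L=1300\Lambda^3.$$

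**Proof.** Fix $p$ and consider times at which $\chi_p(q(t))>0$. Put

$$w=\log_pq,\qquad\hat u=P_w^{-1}\dot q,\qquad\hat v=P_w^{-1}v.$$

In the frame which is parallel along the geodesics from $p$, the Jacobi field of the variation $\exp_p(sw(t))$ is

$$X(s)=\sum_{j\ge0}\frac{s^{2j+1}(\operatorname{ad}w)^{2j}\dot w}{(2j+1)!},\qquad X(1)=\hat u.$$

By (10), the operator $(\operatorname{ad}w)^2$ has norm at most $1/100$ for $N_p$. So $N_p(\dot w)$ and $N_p(X(s))$, for $s\in[0,1]$, are at most $2N_p(\hat u)$.

Extend $v(t)$ by parallel transport along these geodesics. Commuting the two covariant derivatives, and using that $R$ is parallel, we get

$$\frac{d\hat v}{dt}=-\int_0^1R(w,X(s))\hat v\,ds.$$

By (10), the $N_p$-norm of this vector is at most $N_p(\hat u)N_p(\hat v)$. Together with Lemma 4.4, this yields

$$\Big|\frac d{dt}\big[\chi_p(q)N_p(\hat v)\big]\Big|\le\Big(\frac2{r_0}+1\Big)N_p(\hat u)N_p(\hat v)\le L\,N_q(\dot q)N_q(v).$$

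The right side does not depend on $p$. It is locally bounded, because $S_q$ contains the open ball of radius $\min(\delta,d(q,\partial\Omega))$. Taking the supremum over $p$ shows that $F$ is locally Lipschitz, and (11) gives the stated inequality. □

#### 4.3.2 Construction of the metric

We use the inertia ellipsoid of the unit ball $E_q$ of $F_q$, as in the Binet–Legendre construction [19]. Let $H_q$ be the scalar product whose dual quadratic form is

$$H_q^*(\xi)=\frac1{\operatorname{vol}E_q}\int_{E_q}\xi(v)^2\,dv.$$

Suppose that $\max_{E_q}\xi=\xi(e)=1$, with $e\in E_q$. Clearly $H_q^*(\xi)\le1$. The set

$$\tfrac1ne+\big(1-\tfrac1n\big)\big(E_q\cap\{\xi\ge0\}\big)$$

occupies at least $1/8$ of $E_q$, and $\xi\ge1/n$ on it. Hence $H_q^*(\xi)\ge1/(8n^2)$. By duality,

$$F(v)^2\le H(v,v)\le9n^2F(v)^2. \tag{12}$$

If a norm is distorted by a factor at most $e^s$, the integral above changes by a factor at most $e^{(n+2)s}$, and the volume by a factor at most $e^{ns}$. By Lemma 4.5, $H$ is therefore locally Lipschitz, and almost everywhere

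$$|(\nabla_uH)(v,v)|\le(2n+2)L\,F(u)H(v,v).$$

This condition is convex in $\nabla H$, and its right side is continuous and positive for nonzero $u,v$. Mollify $H$ in the charts of a locally finite cover, with sufficiently small radii, and glue by a partition of unity. We obtain a smooth metric $\tilde H$ with $H/2\le\tilde H\le2H$ and

$$|(\nabla_u\tilde H)(v,v)|\le4(2n+2)L\,F(u)\tilde H(v,v). \tag{13}$$

Set $h=\Theta^2\tilde H$, where $\Theta=4(2n+2)L$. By (11) and (12),

$$\tfrac12\Theta N_p\le\tfrac12\Theta F_p\le\|\cdot\|_p\le22\,n\Lambda\Theta\,N_p. \tag{14}$$

We now check Definition 3.1. Condition (a) follows from (13) and (14). By (10) and (14),

$$\|R(u,v)w\|_p\le n\Lambda\Theta\,(2/\Theta)^3\|u\|_p\|v\|_p\|w\|_p,$$

which gives (b). If $\|v\|_p<1$, then $N_p(v)\le1/2$, so (c) follows from (9).

Finally, let $v\ne0$ be as in (d). Then $2|v|\le D$, and $\min(1,\delta/(2|v|))\,v$ belongs to $S_p$. By (9) and (14),

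$$\|v\|_p\le22\,n\Lambda^2\Theta\max(1,D/\delta)\le Cn^{5/2}\Lambda^5(1+D).$$

Since $\Lambda=Cn^2$, this is (d) with $\nu\le Cn^{25}(1+D^2)$. Theorem 3.1 is proved. □

## 5 Consequences and special cases

### 5.1 Riemannian John's theorem

The curvature estimate also describes the global shape of a convex domain.

**Theorem 5.1 (John's theorem in symmetric spaces)** *Let Ω be a convex domain of diameter at most $D$ in a Hadamard symmetric space. There are $p\in\Omega$ and an ellipsoid $E\subset T_pM$ centered at the origin such that*

$$\exp_p(E)\subset\Omega\subset\exp_p\big(Cn^7(1+\sqrt\kappa D)\,E\big).$$

**Proof.** Assume $\kappa=1$. We obtain $p$ as a singularity of a vector field. For $p\in\overline\Omega$, let $G_p$ be the convex hull of

$$\{v\in T_pM:\ |v|\le\delta,\ \exp_pv\in\overline\Omega\},$$

and let $X(p)$ be the centroid of $G_p$. The displayed set is the image of $\log_p\overline\Omega$ under the radial retraction onto the ball of radius $\delta$. It depends continuously on $p$ and has nonempty interior. Hence $X$ is continuous.

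Let Π be the metric projection onto $\overline\Omega$. As a retract of a closed ball, $\overline\Omega$ has the fixed point property. So $p=\Pi(\exp_pX(p))$ for some $p$. Then $g(X(p),\log_pq)\le0$ for all $q\in\overline\Omega$. Since $X(p)$ is a convex combination of such vectors $\log_pq$, we get $X(p)=0$.

The origin is thus interior to $G_p$, and (1) shows that $p\in\Omega$. Since the centroid of $G_p$ is the origin, Minkowski's inclusion $-G_p\subset nG_p$ holds.

Let $N$ be the norm associated with $U=\Omega\cap B(p,\delta)$. Lemma 4.3, with $\sigma=n$ and $\Lambda=Cn^4$, gives

$$\{N\le1/(2n^2\Lambda)\}\subset\log_p\Omega\subset\{N\le\max(1,D/\delta)\}.$$

Replacing the inner ball by an ellipsoid costs a further factor $\sqrt n$. □

### 5.2 An interior-point method

Let $M$ be a Hadamard symmetric space, and let $\tau$ be a function with $\nabla^2\tau=0$. We minimize $\tau$ on a convex domain Ω of diameter at most $D$. This is the usual standard form of a convex program. To minimize a bounded convex function on a bounded convex domain of $M_0$, take $M=M_0\times\mathbb R$, let Ω be a truncated strict epigraph, and let $\tau$ be the last coordinate.

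We assume that a ball $B(p_0,r)\subset\Omega$ is given, and we normalize so that $\sup_\Omega\tau-\inf_\Omega\tau\le1$. Put

$$m=2n(1+\kappa D^2),\qquad V=\tfrac12n\kappa\,d(\cdot,p_0)^2,\qquad\mu=e^{-V}\operatorname{vol}.$$

The weight is chosen so that $\operatorname{Ric}+\nabla^2V\ge0$.

For $z\in\overline\Omega$ and $s\in(0,1]$, the map $\Phi_{z,s}(q)=\exp_z(s\log_zq)$ sends Ω into itself. By Hessian comparison, the $\mu$-divergence of $\nabla\frac12d(\cdot,z)^2$ on Ω is at most $n(1+\sqrt\kappa D)+n\kappa D^2\le m$. Integrating along the flow of this field gives

$$\mu(\Phi_{z,s}E)\ge s^m\mu(E)\quad\text{for measurable } E\subset\Omega. \tag{15}$$

**The Dikin walk.** Let $\Omega'\subset\Omega$ be a convex domain with a $\nu$-Dikin metric $h$. Let $\pi$ be the normalized restriction of $\mu$ to $\Omega'$, and let $\rho=c/m$ with $c$ small. One step from $p$ is as follows.

1. With probability $1/2$, stay at $p$.
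2. Otherwise, draw $v$ uniformly in $\{\|v\|_p\le\rho\}$ and put $q=\exp_pv$.
3. If $\|\log_qp\|_q>\rho$, stay at $p$. Otherwise move to $q$ with probability

$$\min\Big\{1,\ e^{V(p)-V(q)}\sqrt{\det h_q/\det h_p}\Big\}.$$

Determinants are taken relative to $g$. By (3), the Jacobian of the exponential map is symmetric in $p$ and $q$. The chain is therefore reversible for $\pi$.

Its analysis follows the Euclidean pattern of [12, 14]. The isoperimetric step uses Klartag's needle decomposition [13], which was applied to geodesic walks in [7].

**Lemma 5.1** *If the initial law has density at most $K$ with respect to $\pi$, and $\eta\in(0,1/2)$, then after $C\nu n^2m^2\log(K/\eta)$ steps the law is within $\eta$ of $\pi$ in total variation.*

**Proof.** *Overlap.* Suppose that a curve of $h$-length $l\le c$ joins $q$ to $z$. Lifting it by $\log_q$ and using Lemma 3.1(ii) gives $\|\log_qz\|_q\le e^{Cl}l$.

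Let $\|\log_pq\|_p\le\rho/(4n)$, and let $z$ belong to

$$Z=\exp_p\{v:\ \|v\|_p\le(1-1/n)\rho\}.$$

The broken geodesic from $q$ through $p$ to $z$ has $h$-length at most $e^{C\rho}(1-\frac3{4n})\rho$. For $c$ small, the norms $\|\log_qz\|_q$, $\|\log_zq\|_z$ and $\|\log_zp\|_z$ are thus at most $\rho$.

Let $\omega_n$ be the volume of the Euclidean unit ball. By Lemma 3.1(ii), the proposals from $p$ and $q$ have densities on $Z$, relative to the $h$-volume, within a factor $e^{Cn\rho}$ of $1/(\omega_n\rho^n)$.

Along a proposed step, $\log\det h$ varies by at most $Cn\rho$, by (5). The function $V$ varies by at most $m\rho$, because (c) implies $|v|\le D\|v\|$. The acceptance probabilities on $Z$ are therefore at least $e^{-Cm\rho}$. Hence the two transition laws dominate a common measure of mass at least

$$\tfrac12(1-1/n)^ne^{-Cm\rho}\ge\tfrac1{10}.$$

*Isoperimetry.* Let $E_1,E_2,E_3$ be a measurable partition of $\Omega'$, with $\|\log_pq\|_p\ge\rho/(4n)$ for all $p\in E_1$ and $q\in E_2$. We claim that

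$$\pi(E_3)\ge t\,\pi(E_1)\pi(E_2),\qquad t=\frac\rho{4n\sqrt\nu}. \tag{16}$$

Let $a,p,q,b$ be in this order on the maximal chord through $p\in E_1$ and $q\in E_2$, with endpoints $a$ and $b$. By (d), their cross-ratio satisfies

$$\frac{d(p,q)\,d(a,b)}{d(a,p)\,d(q,b)}\ge\frac{d(p,q)}{\min(d(a,p),d(p,b))}\ge t.$$

For a log-concave probability on an interval, cross-ratio separation $t$ implies the inequality (16) [16, Theorem 2.5].

We use Klartag's theorem [13, Theorem 1.2] in the following form. On a bounded convex domain with $\operatorname{Ric}+\nabla^2V\ge0$, let $\varphi$ be bounded with $\int\varphi\,d\pi=0$. Then $\pi$ is a mixture of probabilities $\pi_I$ with $\int\varphi\,d\pi_I=0$, each of which is a point mass or is log-concave on a geodesic segment.

We may assume $0<\pi(E_1)<1$, and we take $\varphi=1_{E_1}-\pi(E_1)$. There are then no point masses, and $\pi_I(E_1)=\pi(E_1)$. Integrating $\pi_I(E_3)\ge t\,\pi(E_1)\pi_I(E_2)$ proves (16).

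*Conductance.* Let $\pi(E)\le1/2$. Let $E_1\subset E$ and $E_2\subset\Omega'\setminus E$ be the sets of points from which the chain changes side with probability less than $1/20$. By the overlap estimate, they satisfy the hypothesis of (16).

If either set has at most half the mass of its side, the stationary flow out of $E$ is at least $\pi(E)/40$. Otherwise, by reversibility and (16), the flow is at least $\pi(E_3)/40\ge t\,\pi(E)/320$.

The conductance is therefore at least $\phi=t/320$. By [15, Corollary 1.5], the total variation distance after $k$ steps is at most $\sqrt K(1-\phi^2/2)^k$. □

We combine the walk with successive cuts of the objective, in the spirit of [2].

**Theorem 5.2 (Interior-point minimization)** *In the above setting, let $h$ be a $\nu$-Dikin metric on Ω and let $\epsilon\in(0,1)$. There is a randomized method, with all iterates in Ω, which returns a point $p$ such that $\mathbb E\,\tau(p)-\inf_\Omega\tau\le\epsilon$ after at most*

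$$C\,\nu\,m^6\log^2\frac{mD}{r\epsilon}$$

*steps. Each step uses a bounded number of evaluations of $h$, $\tau$, $\exp$ and $\log$. With the metric of Theorem 3.1, the number of steps is polynomial in $n$, $\sqrt\kappa D$ and $\log(D/(r\epsilon))$.*

**Proof.** Let $\tau^*=\inf_\Omega\tau$. For $b>\tau^*$, put

$$\Omega_b=\Omega\cap\{\tau<b\},\qquad h_b=h+\frac{d\tau\otimes d\tau}{(b-\tau)^2}.$$

Since $d\tau$ is parallel, it vanishes on the image of $R$. The added form thus satisfies (a)–(d) on $\{\tau<b\}$ with parameter 1. As in Lemma 3.1(i), $h_b$ is a $(\nu+1)$-Dikin metric on $\Omega_b$.

Let $\pi_b$ be the normalized restriction of $\mu$ to $\Omega_b$. Applying (15) at a minimizer of $\tau$ in $\overline\Omega$ gives $\pi_b\{\tau-\tau^*\le s(b-\tau^*)\}\ge s^m$ for all $s\in(0,1]$. Hence

$$\int(\tau-\tau^*)\,d\pi_b\le\frac m{m+1}(b-\tau^*). \tag{17}$$

Now fix $s=\epsilon/(6(m+1))$. Starting from $p_0$, construct $p_{j+1}$ from $p_j$ as follows.

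1. Set $b=\tau(p_j)+2s$.
2. Draw $v$ uniformly in the ball of radius $r$ of $T_{p_0}M$, and put $q=\Phi_{p_j,s}(\exp_{p_0}v)$. Since $\tau$ is affine along geodesics, $q\in\Omega_b$.
3. Run the Dikin walk of $h_b$ from $q$, and call its last point $p_{j+1}$.

The Jacobian of $\exp_{p_0}$ is at least 1, and $V\le m$ on Ω. Volume comparison gives $\mu(\Omega)\le\omega_nD^ne^m$. By (15), the law of $q$ given $p_j$ therefore has density at most

$$K=(e^2/s)^m(D/r)^n$$

with respect to $\pi_b$. By Lemma 5.1, $C\nu n^2m^3\log(mD/(r\epsilon))$ steps bring it within $s$ of $\pi_b$. We use this number of steps in item 3.

Put $e_j=\mathbb E\,\tau(p_j)-\tau^*$. By (17),

$$e_{j+1}\le\frac m{m+1}e_j+3s,\qquad\text{so}\qquad e_j\le e^{-j/(m+1)}+\frac\epsilon2.$$

It suffices to perform $\lceil(m+1)\log(2/\epsilon)\rceil$ stages. □

**Remark 5.1** We do not claim an improvement on the complexity of the first-order method of [24]. The point of Theorem 5.2 is that constraints enter only through local norms. These exist for every constraint by Theorem 3.1, and they are combined by addition.

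### 5.3 A non-symmetric case

Definition 3.1 makes sense on any complete manifold. However, Theorem 3.1 does not extend to that setting, even for small domains on which the metric is analytic.

**Proposition 5.1** *Let $g$ be a complete metric on $\mathbb R^3$ which is given near the origin by*

$$g=(1+2zy^2)\,dx^2+(1+2zx^2)\,dy^2+dz^2.$$

*For every sufficiently small ball $B$ centered at the origin, $\Omega=B\cap\{z<0\}$ is a convex domain. No family of norms on Ω satisfies (c) and (d) with a finite $\nu$.*

**Proof.** Along a geodesic near the origin, we have

$$\ddot z=y^2\dot x^2+x^2\dot y^2\ge0.$$

So $z$ is convex, and Ω is convex when $B$ is small.

Let $p=(0,0,-\eta)$ with $\eta>0$ small. The lines $t\mapsto(t,0,-\eta)$ and $t\mapsto(0,t,-\eta)$ are geodesics. They stay in Ω for $|t|\le t_0$, where $t_0>0$ does not depend on $\eta$. Condition (d) and the triangle inequality would give

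$$\|\partial_x+\partial_y\|_p\le2\sqrt\nu/t_0.$$

By (c), the geodesic from $p$ with velocity $\partial_x+\partial_y$ would then stay in Ω for $0\le t<t_0/(2\sqrt\nu)$.

Along this geodesic, $\dot x,\dot y\ge1/2$ on a time interval which does not depend on $\eta$. On that interval $\ddot z\ge t^2/8$, so $z(t)\ge-\eta+t^4/96$. For small $\eta$, the geodesic leaves Ω by time $(96\eta)^{1/4}$. Letting $\eta\to0$ gives a contradiction. □

**Remark 5.2** In this example the sets $S_p$ approach a cross, which no ellipsoid approximates. In particular, Ω has no self-concordant barrier either. In a symmetric space such crosses are excluded by the convexity of $\Omega\cap s_p(\Omega)$, through Proposition 4.1 and Lemma 4.3.
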